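\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jw}{\underline{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wc}{\mathrm{wc}}

\title{Safe Policy Learning with Limited Control of the Adversary: Optimal Regret and Violation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety-critical system often shares its dynamics with another actor: $s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h$, where $f$ is unknown and an adversary chooses $\bar a_h$. For this model, Ganguly, Pandit and Ghosh proved regret of order $T^{1/2+\kappa}$ and cancellation-free constraint violation of order $T^{1-\kappa}$, for $0<\kappa<1/2$. Their bounds contain the confidence parameter raised to the power of the horizon, and their learner dictates the adversary's policy in all $T$ episodes.

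In the same setting we obtain regret and worst-case violation of order $\sqrt T$. The bounds are linear in the confidence parameter and optimal in the horizon and the closed-loop Lipschitz constants. We then determine what control of the adversary is worth. Given a strictly safe policy, a learner that controls the adversary in $N$ episodes and may accumulate violation $V$ has \textbf{minimax regret of order $T/(\sqrt N+V)$}, down to the floor $\sqrt T$. Thus zero violation is compatible with $\sqrt T$ regret under full control, while without control the best product of regret and violation has order $T$. Our algorithm, \texttt{SP-UCRL}, penalizes each hallucinated model by its squared sensitivity. It attains the latter trade-off without knowing the Lipschitz constant of $f$ or the safety margin.
\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) agents increasingly work next to people and machines whose behavior they do not choose. A safety requirement then has to hold whatever these other actors do. Ganguly, Pandit and Ghosh \cite{ggp} model them by an adversarial policy $\bar\pi$ that enters the unknown dynamics $f$, and pose the problem
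\begin{equation}\label{eq:opt}
\max_{\pi\in\Pi}\ \min_{\bar\pi\in\bar\Pi}J_r(f,\pi,\bar\pi)\qquad\text{s.t.}\qquad \min_{\bar\pi\in\bar\Pi}J_u(f,\pi,\bar\pi)\ge b,
\end{equation}
where $J_r$ and $J_u$ are the expected reward and utility over a horizon $H$. Their algorithm, \texttt{RHC-UCRL}, penalizes violation with weight $\lambda=T^\kappa$. Their Theorem~1 bounds regret and violation by
\begin{equation}\label{eq:old}
O\big((L_r+\lambda L_u)\beta_T^HC^HH^{1.5}\sqrt{T\Gamma_T}\big)
\quad\text{and}\quad
O\big(L_u\beta_T^HC^H(1+\alpha)H^{1.5}\sqrt{T\Gamma_T}\big).
\end{equation}
Here $\beta_T$ and $\Gamma_T$ are the confidence parameter and complexity of a statistical model of $f$, the $L$'s are Lipschitz constants, and $C=(1+L_f+2L_\sigma)\rho$ with $\rho=(1+L_\pi^2+L_{\bar\pi}^2)^{1/2}$. The factor $\alpha$ stands for a loss of order $1/\lambda$ per episode \cite[Lemma~7]{ggp}. The two bounds therefore grow as $T^{1/2+\kappa}$ and $T^{1-\kappa}$, and one of them is at least $T^{3/4}$. Smaller regret, and zero violation with sublinear regret, are left open there.

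That theorem also requires the learner to select $\bar\pi$ in every episode. Consider a warehouse robot that shares aisles with forklifts. Its designers can stage a few rehearsals in which the drivers follow a script. In service, the robot can only watch them. A driver may use an unfamiliar maneuver so rarely that its effect is never measured well, yet often enough for violations to add up. This raises the question: \emph{how do the best regret and violation depend on the learner's access to the adversary?}

We answer it with \texttt{SP-UCRL} (Sensitivity-Penalized Upper-Confidence RL). The algorithm places its penalty on the hallucinated \emph{model}, in proportion to the square of the factor by which that model amplifies small errors. This penalty stops the planner from exploiting unstable hallucinations. It also tightens the constraint by the right amount for the true system, although that amount is unknown.

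\textbf{Main Contributions}.
\begin{enumerate}
\item In the setting of \cite{ggp}, both bounds in \eqref{eq:old} improve to $\tilde O(K_*\beta_T\sqrt{T\Gamma_T})$, and violation is measured against the worst adversary (Theorem~\ref{thm:main}(a)). The sensitivity $K_*$ is at most $\max(L_r,L_u)\sqrt H\,C^H$. It is polynomial in $H$ for non-expansive systems and for Gaussian noise. The algorithm takes a bound on $K_*$ as input, which is unavoidable without a safety margin (Proposition~\ref{prop:adapt}).
\item Given a strictly safe policy, the learner can meet any violation budget with \emph{no} control of the adversary, or have \emph{zero} violation with $N$ controlled episodes (Theorem~\ref{thm:main}(b),(c)). Part (b) needs neither $K_*$ nor the margin.
\item One lower bound matches all three guarantees (Theorem~\ref{thm:lower}). It gives the minimax trade-off among regret, violation and control up to absolute constants (Corollary~\ref{cor:frontier}). If the adversary's actions are not even observed, regret or violation is linear (Proposition~\ref{prop:hidden}).
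\end{enumerate}

\subsection{Related Literature}

\textbf{CMDP}: For tabular constrained MDPs, planning over an optimistic feasible set gives $\sqrt T$ regret and violation \cite{efroni}. Tightening the constraint gives zero or bounded violation \cite{liu}. Stradi et al.\ \cite{stradi} obtain zero violation by randomizing between an optimistic and a strictly safe policy, and show that regret must depend on the margin. We borrow their randomization in Theorem~\ref{thm:main}(c). Recent work treats safe exploration with calibrated dynamics models \cite{wendl} and cancellation-free constrained contextual bandits \cite{pandit}. None of these works has an adversary in the dynamics. In \cite{liu,stradi}, bounded violation is compatible with $\sqrt T$ regret. Theorem~\ref{thm:lower} shows that an uncontrolled adversary rules this out.

\textbf{Unconstrained Model-Based RL}: Hallucinated control is due to Curi et al.\ \cite{curi20}, and its combination with a pessimistic adversary to \cite{curi21}. The factor $\beta_T^H$ is known to disappear if the planner is restricted to models with a given Lipschitz constant \cite[App.~H.3.1]{curi20}, \cite{treven}. Gaussian noise gives polynomial dependence on $H$ \cite{kakade}, while general Lipschitz MDPs force exponential dependence \cite{maran}. Bounds in terms of the regularity of the optimal value function appear in \cite{osband}. The closest precedent for our penalty is REGAL \cite{regal}, which penalizes an optimistic average-reward model by its bias span. We use a quadratic penalty and apply it to the constraint as well.

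\textbf{Robust CMDP and Markov Games}: Distributionally robust CMDPs are studied in, e.g., \cite{kitamura}. In unconstrained zero-sum games, $\sqrt T$ regret is possible whether or not the opponent is controlled \cite{xie}. Ding et al.\ \cite{ding} obtain $\sqrt T$ bounds for constrained games in which the players have independent transitions. For problem \eqref{eq:opt} with unknown nonlinear dynamics, \eqref{eq:old} is the best earlier guarantee that we know of.

\section{Problem Formulation}

States lie in $\mathbb R^{d_s}$, and the agent and the adversary act in $\mathcal A$ and $\bar{\mathcal A}$. Write $z_h=(s_h,a_h,\bar a_h)$. Each episode starts from a fixed $s_0$ and evolves as
\[
s_{h+1}=f(z_h)+\omega_h,\qquad h=0,\dots,H-1 .
\]
Policies $\pi\in\Pi$ and $\bar\pi\in\bar\Pi$ map states to actions. A \emph{model} is any measurable map $m$ with the same domain and codomain as $f$. We write $\E_{m,\pi,\bar\pi}$ for expectation when $m$ replaces $f$. For $g\in\{r,u\}$, define
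\[
J_g(m,\pi,\bar\pi)=\E_{m,\pi,\bar\pi}\sum_{h=0}^{H}g(z_h),\qquad \Jw_g(\pi)=\inf_{\bar\pi\in\bar\Pi}J_g(f,\pi,\bar\pi),\qquad B=H+1 .
\]
The upper bounds below are unchanged if the term $h=H$ is omitted from either sum.

\begin{assumption}\label{as:basic}
The noise is i.i.d.\ and independent of everything that precedes it. Its law and the functions $r,u$, which take values in $[0,1]$, are known. The threshold $b$ is nonnegative, and \eqref{eq:opt} has a solution $\pi^*$, with value $v^*=\Jw_r(\pi^*)$.
\end{assumption}

The planner of \cite{ggp} also needs the noise law, in order to evaluate $J_g$. As in that paper, we assume that the planning problems have solutions, which an oracle selects measurably.

\paragraph{Interaction} A \emph{lottery} is a finitely supported distribution on $\Pi$. We identify a policy with its point mass and extend functions of a policy linearly to lotteries. In episode $t$ the learner announces a lottery $q_t$ and decides whether to \emph{control} the adversary, which it may do in at most $N$ episodes. Next, a response $\psi_t:\operatorname{supp}q_t\to\bar\Pi$ is chosen. In a controlled episode the learner chooses it. Otherwise the adversary does, knowing $f$, the past and $q_t$. Finally $\pi_t\sim q_t$ is played against $\psi_t(\pi_t)$, and the learner observes $z_{0,t},\dots,z_{H,t}$. The protocol of \cite{ggp} is the case $N=T$ with point masses.

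\paragraph{Statistical Model} After $t-1$ episodes the learner has a mean $\mu_{t-1}$ and a vector of widths $\sigma_{t-1}$. For a nondecreasing positive sequence $(\beta_t)$, the plausible models are
\[
\mathcal M_t=\{m:\ |m(z)-\mu_{t-1}(z)|\le\beta_t\sigma_{t-1}(z)\ \text{coordinatewise, for all }z\}.
\]

\begin{assumption}\label{as:cal}
With probability at least $1-\delta$, we have $f\in\mathcal M_t$ for all $t\le T$.
\end{assumption}

This is the calibration assumption of \cite{curi20,curi21,ggp}. We do not require $\sigma_t$ to be continuous.

\paragraph{Sensitivity} A \emph{sensitivity bound} is a known function $K(m,\pi)\in[0,\infty]$ such that, whenever $K(m,\pi)<\infty$,
\begin{equation}\label{eq:sens}
|J_g(m,\pi,\bar\pi)-J_g(m',\pi,\bar\pi)|\le K(m,\pi)\Big(\E_{m',\pi,\bar\pi}\sum_{h=0}^{H-1}\|m(z_h)-m'(z_h)\|^2\Big)^{1/2}
\end{equation}
for all models $m'$, all $\bar\pi\in\bar\Pi$ and $g\in\{r,u\}$. Norms are Euclidean. We fix one such function and put $K_*=\sup_{\pi\in\Pi}K(f,\pi)$. This number depends on $f$ and is unknown.

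Lemma~\ref{lem:sens} in the Appendix justifies two choices. For any noise law, one can take
\begin{equation}\label{eq:lip}
K(m,\pi)=\ell\,\Lambda_H\big(L(m,\pi)\big),\qquad \Lambda_H(L)=\Big(\sum_{j=1}^H(1+L+\dots+L^{j-1})^2\Big)^{1/2}.
\end{equation}
Here $L(m,\pi)$ is the supremum over $\bar\pi$ of the Lipschitz constant of $s\mapsto m(s,\pi(s),\bar\pi(s))$, and $\ell$ is a common Lipschitz constant of the maps $s\mapsto g(s,\pi(s),\bar\pi(s))$. We set $K=\infty$ if $L(m,\pi)=\infty$. For noise $\mathcal N(0,\varsigma^2I)$, one can take $K\equiv B/(2\varsigma)$, with no continuity assumption.

\section{The Sensitivity-Penalized UCRL Algorithm}

\subsection{Penalized Optimistic and Pessimistic Evaluation}

Fix $\eta>0$. For $g\in\{r,u\}$, let
\begin{align*}
J^{(o)}_{g,t}(\pi,\bar\pi)&=\sup_{m\in\mathcal M_t}\big\{J_g(m,\pi,\bar\pi)-\eta K(m,\pi)^2\big\},&
U_{g,t}(\pi)&=\inf_{\bar\pi}J^{(o)}_{g,t}(\pi,\bar\pi),\\
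J^{(p)}_{g,t}(\pi,\bar\pi)&=\inf_{m\in\mathcal M_t}\big\{J_g(m,\pi,\bar\pi)+\eta K(m,\pi)^2\big\},&
P_{g,t}(\pi)&=\inf_{\bar\pi}J^{(p)}_{g,t}(\pi,\bar\pi).
\end{align*}
Reward and utility may have different worst adversaries, and an episode can test only one of them. We test the objective with the larger gap. Put
\[
G_t(\pi)=\max_{g\in\{r,u\}}\big(U_{g,t}(\pi)-P_{g,t}(\pi)\big).
\]
The \emph{test adversary} $\psi_t^{\rm test}(\pi)$ is a minimizer of $J^{(p)}_{g,t}(\pi,\cdot)$ for a $g$ that attains this maximum.

\subsection{The SP-UCRL Algorithm}

\begin{algorithm}[h]
\caption{SP-UCRL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} penalty $\eta>0$, tolerance $\tau\ge0$, decision set $\mathcal Q$ (either $\Pi$ or all lotteries), default policy $\pi^0$
\For{$t=1,\dots,T$}
\State $q_t\in\arg\max\{U_{r,t}(q):\ q\in\mathcal Q,\ U_{u,t}(q)\ge b-\tau\}$, or $q_t=\pi^0$ if no $q$ qualifies
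\State If the episode is controlled, set $\psi_t=\psi_t^{\rm test}$
\State Draw $\pi_t\sim q_t$, play the episode and update the statistical model
\EndFor
\end{algorithmic}
\end{algorithm}

For zero violation we use a \emph{certified variant}. It is given $\xi>0$ and a policy $\pi^s$ with $\Jw_u(\pi^s)\ge b+\xi$. In each episode $t\le N$, it computes a policy $\hat\pi_t$ by line~3 with $\mathcal Q=\Pi$ and sets
\[
\Delta_t=[G_t(\hat\pi_t)+2\tau]_+,\qquad p_t=\frac{\xi}{\xi+\Delta_t},
\]
where $[x]_+=\max(x,0)$. Its lottery $q_t$ draws $\hat\pi_t$ with probability $p_t$ and $\pi^s$ otherwise, and is played against the test adversary. After episode $N$ it gives up control and repeats the lottery with the smallest $p_t\Delta_t$.

\section{Theoretical Results}

Let $J_{g,t}=\sum_\pi q_t(\pi)J_g(f,\pi,\psi_t(\pi))$. Regret and violation against the adversary that is played are
\[
R_T=\sum_{t=1}^T[v^*-J_{r,t}]_+,\qquad V_T=\sum_{t=1}^T[b-J_{u,t}]_+ .
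\]
Their worst-case versions $R_T^{\wc}\ge R_T$ and $V_T^{\wc}\ge V_T$ use $\Jw_g(q_t)$ in place of $J_{g,t}$. None of the four allows cancellation between episodes. The regret of \cite{ggp} is at most $R_T^{\wc}$, and its violation is $V_T$. As in \cite{stradi}, the value of a lottery is averaged over its draw.

Some of the results use a strictly safe policy.

\begin{assumption}\label{as:slater}
There are $\pi^s\in\Pi$ and $\xi>0$ with $\Jw_u(\pi^s)\ge b+\xi$.
\end{assumption}

Note that $\xi\le B$. Let $\Gamma_n>0$ be nondecreasing in $n$ and bound $\sum_{t\le n}\sum_{h<H}\|\sigma_{t-1}(z_{h,t})\|^2$ for all data that can occur. The complexity measure of \cite{ggp} is such a bound. Put
\[
D_n=2\beta_n^2\Gamma_n\big(1+\ln(1/\delta)\big).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:basic} and \ref{as:cal}, each of the following holds with probability at least $1-2\delta$, against every adversary.

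\textup{(a) No safety margin.} Let $K_0\ge K_*$ be positive and finite. Run Algorithm~\ref{alg} with $\mathcal Q=\Pi$, $\eta=\sqrt{D_T/T}/K_0$ and $\tau=\eta K_0^2$. Then
\[
R_T,\ V_T\le 2K_0\sqrt{TD_T}.
\]
If all episodes are controlled, then also $R_T^{\wc},\,V_T^{\wc}\le4K_0\sqrt{TD_T}$.

\textup{(b) Any violation budget.} Let Assumption~\ref{as:slater} hold and let $V>0$. Run Algorithm~\ref{alg} over all lotteries with $\eta=D_T/V$ and $\tau=0$. Suppose that $\Jw_u(\pi^0)\ge b$ or that $V\ge K_*^2D_T/\xi$. Then
\[
V_T\le V,\qquad R_T\le V+\frac{2B}{\xi}\cdot\frac{K_*^2D_T\,T}{V}.
\]
If all episodes are controlled, then $R_T^{\wc}$ is at most twice this bound on $R_T$.

\textup{(c) Zero violation.} Let Assumption~\ref{as:slater} hold with $\pi^s$ and $\xi$ known. Let $K_0$ be as in \textup{(a)} and $1\le N\le T$. The certified variant with $\eta=\sqrt{D_N/N}/K_0$ and $\tau=\eta K_0^2$ satisfies
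\[
V_T^{\wc}=0,\qquad R_T^{\wc}\le\frac{8B}{\xi}\,K_0\,T\sqrt{D_N/N}.
\]

If Assumption~\ref{as:cal} holds with $\delta=0$, the same bounds hold in expectation with $D_n=\beta_n^2\Gamma_n$.
\end{theorem}

All proofs are in the Appendix. To compare (a) with \eqref{eq:old}, use \eqref{eq:lip}. The assumptions of \cite{ggp} give $L(f,\pi)\le\rho L_f$ and allow $\ell=\rho\max(L_r,L_u)$. Since $\Lambda_H(L)\le\sqrt H(1+L)^{H-1}$ and $C\ge\max(\rho,1+\rho L_f)$, we may take
\[
K_0=\rho\max(L_r,L_u)\,\Lambda_H(\rho L_f)\le\max(L_r,L_u)\sqrt H\,C^H .
\]
So (a) removes $\lambda$, $\alpha$, $L_\sigma$ and a factor $H\beta_T^{H-1}$, while still using deterministic policies. The logarithm in $D_T$ pays for passing from observed to expected widths. If $\rho L_f\le1$, then $K_0\le\ell H^{3/2}$.

For the bounds on $R_T$ and $V_T$, the proof uses the sensitivity of $f$ only at $\pi^*$ in (a), and only at $\pi^*$ and $\pi^s$ in (b). Thus $K_*$ may be replaced there by $\ell H^{3/2}$ whenever these policies make the closed loop non-expansive, even if all other policies are unstable. With a feasible default policy, the violation bound in (b) needs no regularity of $f$ beyond calibration.

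The next result shows that all three parts are tight. Its instances also satisfy the Lipschitz and sub-Gaussian assumptions of \cite{ggp}.

\begin{theorem}\label{thm:lower}
Let $H\ge1$, $L,\ell,\gamma>0$, $0<\xi\le B/2$ and $\Theta=\ell\Lambda_H(L)\gamma$. Let $N\ge0$ and $n\ge1$ be integers with
\begin{equation}\label{eq:range}
N\le n\le T,\qquad \frac{\Theta}{4\sqrt n}\le\min\{\xi,1/8\}.
\end{equation}
There is a finite family of instances, differing only in $f$, that satisfy Assumptions \ref{as:basic}--\ref{as:slater} with
\begin{equation}\label{eq:class}
\delta=0,\qquad K_*\le2\ell\Lambda_H(L),\qquad \beta_T^2\Gamma_T\le\gamma^2,
\end{equation}
and there is an oblivious adversary, with the following property. Every learner that controls at most $N$ episodes has, on average over the family,
\begin{equation}\label{eq:lower}
\frac{\E V_T}{n}+\frac{2\xi}{B}\cdot\frac{\E R_T}{T}\ \ge\ \frac{\Theta}{48\sqrt n}.
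\end{equation}

Suppose also that $\gamma=\varsigma d$, where $d\le n$ is a positive integer and $\ell^2\varsigma^2\sum_{i<H}L^{2i}\le1/16$. Then \eqref{eq:lower} holds for a second family, with the same bound on $K_*$, that is affine in $d$ unknown parameters and has $\mathcal N(0,\varsigma^2)$ noise in one coordinate. For this family and any $\delta\in(0,1)$, ridge regression is calibrated with $D_T=O(\gamma^2\ln^3(2T/\delta))$.
\end{theorem}

Take $n=N=T\ge4\Theta^2$ and $\xi=B/2$. Then $\E R_T+\E V_T\ge\Theta\sqrt T/48$, which matches Theorem~\ref{thm:main}(a) up to an absolute constant. Hence $\Lambda_H(L)$ is the correct horizon factor under calibration and Lipschitz continuity alone. This does not exclude better bounds for particular model classes. In the Gaussian family with $L>1$, the noise is exponentially small in $H$.

\begin{corollary}\label{cor:frontier}
With the parameters of Theorem~\ref{thm:lower}, consider all instances that satisfy Assumptions \ref{as:basic}--\ref{as:slater} and \eqref{eq:class}, with $\pi^s$ known, and all adversaries. Let $R^\star(N,V)$ be the minimax value of $\E R_T$ over learners that control at most $N$ episodes and always have $\E V_T\le V$. If $n=\max\{N,\lceil(96V/\Theta)^2\rceil\}$ is at least $2$ and satisfies \eqref{eq:range}, then, up to absolute constants,
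\[
R^\star(N,V)\ \asymp\ \frac B\xi\cdot\frac{\Theta\,T}{\sqrt N+V/\Theta}.
\]
\end{corollary}

So $N$ controlled episodes are worth a violation budget of $\Theta\sqrt N$. For $N=0$, Theorem~\ref{thm:main}(b) attains this rate with a tuning that depends on neither $K_*$ nor $\xi$.

Two requirements remain in Theorem~\ref{thm:main}(a): the adversary's actions are observed, and $K_0$ is given. Neither can be dropped.

\begin{prop}\label{prop:hidden}
Suppose that $N=0$ and that the learner observes only states, its own actions, rewards and utilities. There are two Lipschitz systems $f_0,f_1$ with $H=2$ and a common strictly safe policy, and an oblivious adversary, such that every learner has $\E_{f_0}R_T+\E_{f_1}V_T\ge T/8$.
\end{prop}

\begin{prop}\label{prop:adapt}
Let $2\le k\le\sqrt{T/2}$. There is a family of instances, differing only in $f$, with $H=2$, $\delta=0$, $\beta_T=1$ and $\Gamma_T\le2$, for which the following holds even when $N=T$. Every learner has either $\E V_T\ge k\sqrt{T/8}$ on an instance with $K_*\le\sqrt2$, or $\E R_T\ge3T/4$ on an instance with $K_*\le k$.
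\end{prop}

If no bound on $K_*$ is known, one can still run (a) with $K_0=T^\kappa$ for any $\kappa>0$. The bounds become $4T^\kappa\sqrt{TD_T}+BK_*^{1/\kappa}$, since $T^\kappa<K_*$ implies $BT<BK_*^{1/\kappa}$. Proposition~\ref{prop:adapt} shows that covering all sensitivities up to $T^\kappa$ must cost the factor $T^\kappa$.

\section{Conclusions and Future Work}

We gave optimal regret and violation bounds for constrained RL with an adversary in the dynamics and a calibrated model. They answer the two theoretical questions of \cite{ggp}: regret and violation can both be of order $\sqrt T$, and a known strictly safe policy allows zero violation at the same order of regret. Without control of the adversary the first conclusion survives for the adversary that is played, and the second fails.

The results are statistical. We assume exact planning over penalized models and make no claim of computational efficiency. Efficient approximations of this planner and their empirical evaluation remain open, as does the exact trade-off for particular nonparametric classes.

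\appendices
\section{Proofs}

\subsection{Upper Bounds}

The first lemma adapts the coupling argument of \cite{curi20} and the Gaussian smoothing argument of \cite{kakade}.

\begin{lemma}\label{lem:sens}
The function \eqref{eq:lip} satisfies \eqref{eq:sens}. If the noise is $\mathcal N(0,\varsigma^2I)$, so does $K\equiv B/(2\varsigma)$.
\end{lemma}
\begin{proof}
Run $m$ and $m'$ with the same policies and noise, obtaining $(z_h)$ and $(z'_h)$. Put $L=L(m,\pi)$, $E_h=\|s_h-s'_h\|$ and $F_h=\|m(z'_h)-m'(z'_h)\|$. Then $E_0=0$ and $E_{h+1}\le LE_h+F_h$. With $S_j=\sum_{i=0}^{j-1}L^i$, this gives
\[
\sum_{h=0}^H|g(z_h)-g(z'_h)|\le\ell\sum_{h=1}^HE_h\le\ell\sum_{h=0}^{H-1}S_{H-h}F_h\le\ell\Lambda_H(L)\Big(\sum_{h<H}F_h^2\Big)^{1/2}.
\]
Take expectations and apply Jensen's inequality.

For Gaussian noise, the chain rule shows that the KL divergence of the trajectory law under $m'$ from that under $m$ is $\E\sum_{h<H}F_h^2/(2\varsigma^2)$. By Pinsker's inequality, their total variation distance is at most $(\E\sum_{h<H}F_h^2)^{1/2}/(2\varsigma)$. Returns lie in $[0,B]$, so \eqref{eq:sens} follows.
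\end{proof}

Define the expected squared widths under the true dynamics by
\[
W_t(\pi,\bar\pi)=\beta_t^2\,\E_{f,\pi,\bar\pi}\sum_{h<H}\|\sigma_{t-1}(z_h)\|^2,\qquad \overline W_t=\sum_\pi q_t(\pi)W_t(\pi,\psi_t(\pi)).
\]
The function $\sigma_{t-1}$ is held fixed in this expectation.

\begin{lemma}\label{lem:width}
Fix $n\le T$. For every learner and adversary, $\E\sum_{t\le n}\overline W_t\le\beta_n^2\Gamma_n$. For $\delta>0$, with probability at least $1-\delta$, we have $\sum_{t\le n}\overline W_t\le D_n$.
\end{lemma}
\begin{proof}
Let $X_t=\Gamma_n^{-1}\sum_{h<H}\|\sigma_{t-1}(z_{h,t})\|^2$, so that $X_t\ge0$ and $\sum_{t\le n}X_t\le1$. Let $\overline X_t$ be its conditional mean given the past, $q_t$ and $\psi_t$. Then $\overline W_t=\beta_t^2\Gamma_n\overline X_t\le\beta_n^2\Gamma_n\overline X_t$, which proves the first claim.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-\overline X_t/2}$. Hence $\E\exp\sum_{t\le n}(\overline X_t/2-X_t)\le1$. By Markov's inequality, $\sum_{t\le n}\overline X_t\le2+2\ln(1/\delta)$ with probability at least $1-\delta$.
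\end{proof}

In the next lemma, the amount by which $J^{(o)}$ can overestimate involves no sensitivity. The amount by which it can underestimate involves only the sensitivity of the true system.

\begin{lemma}\label{lem:sandwich}
Let $f\in\mathcal M_t$. For all $g,\pi,\bar\pi$, with the arguments $(\pi,\bar\pi)$ omitted,
\begin{align*}
J_g(f)-\eta K(f,\pi)^2&\le J^{(o)}_{g,t}\le J_g(f)+W_t/\eta,\\
J_g(f)-W_t/\eta&\le J^{(p)}_{g,t}\le J_g(f)+\eta K(f,\pi)^2.
\end{align*}
\end{lemma}
\begin{proof}
Taking $m=f$ gives the two inequalities that contain $K(f,\pi)$. For the other two, let $m\in\mathcal M_t$. We may assume that $K(m,\pi)$ and $W_t$ are finite. Pointwise, $\|m-f\|\le2\beta_t\|\sigma_{t-1}\|$. So \eqref{eq:sens} with $m'=f$ yields
\[
|J_g(m)-J_g(f)|\le2K(m,\pi)\sqrt{W_t}\le\eta K(m,\pi)^2+W_t/\eta .
\]
The penalty cancels the first term on the right. Now optimize over $m$.
\end{proof}

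\begin{lemma}\label{lem:values}
Let $f\in\mathcal M_t$. For all $g$ and $\pi$,
\begin{align}
U_{g,t}(\pi)&\ge\Jw_g(\pi)-\eta K(f,\pi)^2,\label{eq:optimism}\\
J_{g,t}&\ge U_{g,t}(q_t)-\overline W_t/\eta.\label{eq:played}
\end{align}
If $K_*<\infty$, then also
\begin{equation}\label{eq:worst}
\Jw_g(\pi)\ge U_{g,t}(\pi)-\eta K_*^2-G_t(\pi),\qquad G_t(\pi)\le2W_t\big(\pi,\psi_t^{\rm test}(\pi)\big)/\eta .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:optimism}, take the infimum over $\bar\pi$ in the lower bound on $J^{(o)}_{g,t}$. For \eqref{eq:played}, use $U_{g,t}(\pi)\le J^{(o)}_{g,t}(\pi,\psi_t(\pi))$, apply the upper bound on $J^{(o)}_{g,t}$ and average over $q_t$.

The upper bound on $J^{(p)}_{g,t}$ gives $\Jw_g(\pi)\ge P_{g,t}(\pi)-\eta K_*^2$, and $P_{g,t}\ge U_{g,t}-G_t$ by definition. Finally, let $g'$ be the objective that defines $\bar\pi'=\psi_t^{\rm test}(\pi)$. Then
\[
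G_t(\pi)=U_{g',t}(\pi)-J^{(p)}_{g',t}(\pi,\bar\pi')\le J^{(o)}_{g',t}(\pi,\bar\pi')-J^{(p)}_{g',t}(\pi,\bar\pi')\le2W_t(\pi,\bar\pi')/\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Assumption~\ref{as:cal} and Lemma~\ref{lem:width}, with $n=T$ in (a) and (b) and $n=N$ in (c).

(a) By \eqref{eq:optimism}, $\pi^*$ qualifies in line~3. Therefore
\begin{equation}\label{eq:chosen}
U_{r,t}(\pi_t)\ge v^*-\tau,\qquad U_{u,t}(\pi_t)\ge b-\tau .
\end{equation}
By \eqref{eq:played}, the $t$-th terms of $R_T$ and $V_T$ are at most $\tau+\overline W_t/\eta$. In a controlled episode, \eqref{eq:worst} bounds the $t$-th terms of $R_T^{\wc}$ and $V_T^{\wc}$ by $2\tau+2\overline W_t/\eta$. Sum over $t$ and use $T\tau=D_T/\eta=K_0\sqrt{TD_T}$.

(b) Put $\epsilon=\eta K_*^2=K_*^2D_T/V$. Whenever some lottery qualifies in line~3, \eqref{eq:played} gives $[b-J_{u,t}]_+\le\overline W_t/\eta$. These terms sum to at most $D_T/\eta=V$.

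If $\epsilon>\xi$, then $\Jw_u(\pi^0)\ge b$ by hypothesis, so the other episodes add no violation. In this case the regret bounds exceed $BT$ and hold trivially.

If $\epsilon\le\xi$, let $q^\circ$ draw $\pi^s$ with probability $\epsilon/\xi$ and $\pi^*$ otherwise. Then $\Jw_u(q^\circ)\ge b+\epsilon$ and $\Jw_r(q^\circ)\ge v^*-B\epsilon/\xi$. By \eqref{eq:optimism}, $q^\circ$ qualifies in every episode. Hence $V_T\le V$, and
\[
U_{r,t}(q_t)\ge U_{r,t}(q^\circ)\ge v^*-B\epsilon/\xi-\epsilon\ge v^*-2B\epsilon/\xi .
\]
Now \eqref{eq:played} gives $R_T\le2BT\epsilon/\xi+V$. Under full control, averaging \eqref{eq:worst} over $q_t$ gives $R_T^{\wc}\le3BT\epsilon/\xi+2V$.

(c) For $t\le N$, the policy $\hat\pi_t$ satisfies \eqref{eq:chosen}. By \eqref{eq:worst}, $\Jw_u(\hat\pi_t)\ge b-\Delta_t$ and $\Jw_r(\hat\pi_t)\ge v^*-\Delta_t$. Since $(1-p_t)\xi=p_t\Delta_t$,
\[
\Jw_u(q_t)\ge b-p_t\Delta_t+(1-p_t)\xi=b,\qquad
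v^*-\Jw_r(q_t)\le p_t\Delta_t+(1-p_t)B\le\frac{2B}{\xi}p_t\Delta_t .
\]
Later episodes repeat one of these lotteries, so $V_T^{\wc}=0$. The second inequality in \eqref{eq:worst} gives $p_t\Delta_t\le2\tau+2\overline W_t/\eta$. The smallest $p_t\Delta_t$ is at most their average, so
\[
R_T^{\wc}\le\frac{2B}{\xi}\cdot\frac TN\sum_{t\le N}\big(2\tau+2\overline W_t/\eta\big)\le\frac{2B}{\xi}\cdot\frac TN\cdot4K_0\sqrt{ND_N}.
\]

Each bound above was derived from an expression affine in $\sum_t\overline W_t$. When $\delta=0$, the first claim of Lemma~\ref{lem:width} therefore gives the bounds in expectation.
\end{proof}

\subsection{Lower Bounds}

Both families in Theorem~\ref{thm:lower} use one construction. Write $\Lambda=\Lambda_H(L)$ and $S_j=\sum_{i=0}^{j-1}L^i$, and put
\[
c_h=\frac{S_{H-h}}{\Lambda},\qquad \bar S=\Big(\sum_{i<H}L^{2i}\Big)^{1/2},\qquad w=\frac{\gamma}{2\sqrt n},\qquad \epsilon=\frac{\ell\Lambda w}{2}=\frac{\Theta}{4\sqrt n}.
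\]
Then $\sum_{h<H}c_h^2=1$ and $\bar S\le S_H\le\Lambda$. By \eqref{eq:range}, $\epsilon\le\xi$ and $\ell\bar Sw\le1/4$.

The set $\mathcal A$ is finite and contains a safe action $0$. The adversary has $\bar{\mathcal A}=\{0,1\}$ or $\bar{\mathcal A}=\{1\}$. The policy classes consist of the constant maps, so we identify policies with actions and write $a_t$ for the action of episode $t$. The unknown parameter $\nu$ is uniform on $\mathcal A\setminus\{0\}$. It determines a function $e_\nu:\mathcal A\to[0,1]$ with $e_\nu(\nu)=0$. The state $(x,y)$ starts at $(0,0)$ and follows
\[
x_{h+1}=Lx_h-w\,c(y_h)\,\bar a\,e_\nu(a)+\omega_h,\qquad y_{h+1}=Ly_h+M,
\]
where $M$ is a large constant. The coordinate $y_h=MS_h$ is a strictly increasing clock. The function $c$ interpolates linearly between the values $c(MS_h)=c_h$, $0\le h\le H$, and is constant outside their range. Let $\chi(x)=\min\{1,[1/2+\ell x]_+\}$, and set
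\[
r=\one\{a\ne0\},\qquad u=\begin{cases}1/2+\xi/B,&a=0,\\ \chi(x),&a\ne0,\end{cases}\qquad b=B/2 .
\]
The two families are as follows.
\begin{itemize}
\item \emph{Noiseless:} $\mathcal A=\{0,1,\dots,4n\}$, $e_\nu(a)=\one\{a\ne\nu\}$ and $\omega_h=0$.
\item \emph{Gaussian:} $\mathcal A=\{0\}\cup\{\pm1\}^d$, $e_\nu(a)=(1-\nu^\top a/d)/2$ and $\omega_h\sim\mathcal N(0,\varsigma^2)$.
\end{itemize}
Embed the action sets in Euclidean space with distinct actions at least $M$ apart. Then $\rho=1$, $L_f\le L+O(1/M)$, $L_u\le\ell+O(1/M)$ and $L_r=O(1/M)$. For large $M$, \eqref{eq:lip} therefore gives $K_*\le2\ell\Lambda$. Action $0$ has margin $\xi$. We call an episode \emph{active} if $\bar a=1$ is played in it.

\begin{lemma}\label{lem:deficit}
In both families, $v^*=B$, and every action $a$ satisfies
\[
b-J_u(f,a,1)\ge\epsilon\,e_\nu(a)-2\xi\,\one\{a=0\}.
\]
\end{lemma}
\begin{proof}
For $a=0$ the left side is $-\xi$, and $\epsilon e_\nu(0)\le\xi$.

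For $a\ne0$, write $x_h=Z_h-\zeta_h$, where
\[
Z_h=\sum_{j<h}L^{h-1-j}\omega_j,\qquad \zeta_h=w\,\bar a\,e_\nu(a)\sum_{j<h}L^{h-1-j}c_j .
\]
By Cauchy--Schwarz, $0\le\zeta_h\le w\bar S\le1/(4\ell)$. The variable $Z_h$ is either zero or a centered Gaussian with standard deviation at most $\varsigma\bar S\le1/(4\ell)$. So $\E\chi(Z_h)=1/2$ by symmetry, and $|Z_h|\le1/(4\ell)$ with probability at least $1/2$. The difference $\chi(Z_h)-\chi(Z_h-\zeta_h)$ equals $\ell\zeta_h$ on that event and is always nonnegative. For $\bar a=1$ we conclude that
\[
b-J_u(f,a,1)\ge\frac\ell2\sum_{h=1}^H\zeta_h=\frac{\ell w\,e_\nu(a)}2\sum_{j<H}S_{H-j}c_j=\epsilon\,e_\nu(a).
\]
For $a=\nu$ we have $\zeta_h=0$ under either adversary action. Thus $\nu$ is feasible and earns $B$.
\end{proof}

The Gaussian case of the next lemma is the standard hypercube argument for linear bandits \cite[Ch.~24]{ls}.

\begin{lemma}\label{lem:info}
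Suppose that the adversary's actions in uncontrolled episodes are drawn in advance, independently of $\nu$ and of the learner's randomness. Suppose that the number of active episodes is at most a function of these draws whose mean is at most $2n$. Then $\E\,e_\nu(a_t)\ge1/4$ for every $t$.
\end{lemma}
\begin{proof}
\emph{Noiseless family.} Run the learner, with the same randomness and control budget, on the reference system $e\equiv1$. Let $\mathcal I_t$ contain the actions that this run plays in active episodes before $t$, together with its action in episode $t$. This set is independent of $\nu$, and $\E|\mathcal I_t|\le2n+1$. The true run agrees with the reference run until $\nu$ is played in an active episode. Hence $a_t=\nu$ implies $\nu\in\mathcal I_t$, which has probability at most $(2n+1)/(4n)\le3/4$.

\emph{Gaussian family.} Flipping $\nu_i$ moves the conditional mean of $x_{h+1}$ by at most $wc_h/d$ in an active episode, and has no effect otherwise. By the chain rule, the KL divergence between the two laws of the whole interaction is at most
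\[
2n\cdot\frac{w^2}{2\varsigma^2d^2}=\frac14 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Since $|a_{t,i}|\le1$, it follows that $\E[\nu_ia_{t,i}]\le1/2$. Averaging over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:models}
Both families have statistical models, computed from the data and with Lipschitz widths, that satisfy the bounds stated in Theorem~\ref{thm:lower}.
\end{lemma}
\begin{proof}
The $y$-coordinate is known and has width zero, so we describe only the $x$-coordinate.

\emph{Noiseless family.} Take $\beta_t=1$. The value $e_\nu(a)$ is known if $a=0$. It is also known, from $x_1$, if $a$ was played in an earlier active episode. For such actions use the exact dynamics and width zero. For the others use the mean given by $e=1$ and the width $wc(y)\bar a$. This model is always calibrated. Each nonzero action contributes $w^2\sum_{h<H}c_h^2=w^2$ at most once, so we may take $\Gamma_T=4nw^2=\gamma^2$.

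\emph{Gaussian family.} The unknown part of the dynamics is $\theta^\top\phi(z)$, where $\theta=w\nu/(2d)$ and $\phi(z)=c(y)\,\bar a\,a$. Let $\Sigma_t=dI+\sum_{i\le t}\sum_{h<H}\phi(z_{h,i})\phi(z_{h,i})^\top$. Use the corresponding ridge estimate $\hat\theta_t$ and the width $\sigma_t(z)=\|\phi(z)\|_{\Sigma_t^{-1}}$. For adaptively chosen features and conditionally $\varsigma$-sub-Gaussian noise, \cite[Theorem~2]{aps} states that, with probability at least $1-\delta$, for all $t$,
\[
\|\hat\theta_t-\theta\|_{\Sigma_t}\le\varsigma\sqrt{\ln\frac{\det\Sigma_t}{\det\Sigma_0}+2\ln\frac1\delta}+\sqrt d\,\|\theta\| .
\]
Each episode has $\sum_{h<H}\|\phi(z_h)\|^2\le d$. The inequality of arithmetic and geometric means then bounds the log-determinant ratio by $d\ln(1+T)$ for $t\le T$. Also $\sqrt d\|\theta\|=w/2\le\varsigma\sqrt d$, because $n\ge d$. So the model is calibrated with a constant sequence $\beta_t^2=O(\varsigma^2d\ln(2T/\delta))$.

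Let $X_t=\sum_{h<H}\sigma_{t-1}(z_{h,t})^2$. Since $\Sigma_{t-1}\succeq dI$, we have $X_t\le1$. Using $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$,
\[
X_t\le2\ln(1+X_t)\le2\ln(\det\Sigma_t/\det\Sigma_{t-1}).
\]
Thus we may take $\Gamma_T=2d\ln(1+T)$, which gives the bound on $D_T$.

In both families the widths are Lipschitz, because $c$ is bounded and Lipschitz and the action sets are finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Only \eqref{eq:lower} remains to be shown. Since $v^*=B$, we have $\E R_T=B\sum_t\Pr(a_t=0)$.

Suppose first that $n\le T/8$, and take $\bar{\mathcal A}=\{0,1\}$. The adversary draws independent Bernoulli variables $I_t$ of mean $n/T$ in advance. In an uncontrolled episode $t$ it answers every policy with $\bar a=I_t$. At most $N+\sum_tI_t$ episodes are active, so Lemma~\ref{lem:info} applies. Let $Y_t$ indicate that episode $t$ is controlled. Then
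\[
[b-J_{u,t}]_+\ge I_t(1-Y_t)\sum_aq_t(a)\big(b-J_u(f,a,1)\big).
\]
The variable $I_t$ is independent of $(\nu,Y_t,q_t)$. Lemmas \ref{lem:deficit} and \ref{lem:info}, with $e_\nu\le1$, give
\[
\E V_T\ge\frac nT\sum_{t=1}^T\Big(\epsilon\,\E[e_\nu(a_t)-Y_t]-2\xi\Pr(a_t=0)\Big)
\ge\frac nT\Big(\epsilon\Big(\frac T4-N\Big)-\frac{2\xi}{B}\E R_T\Big).
\]
As $N\le T/8$, the left side of \eqref{eq:lower} is at least $\epsilon/8=\Theta/(32\sqrt n)$.

If $n>T/8$, use the construction with $T$ in place of $n$, which preserves \eqref{eq:range}, and take $\bar{\mathcal A}=\{1\}$. All $T$ episodes are active, whether controlled or not. The same two lemmas give
\[
\E V_T\ge\frac T4\cdot\frac{\Theta}{4\sqrt T}-\frac{2\xi}{B}\E R_T .
\]
Since $n\le T<8n$, the left side of \eqref{eq:lower} is at least $\Theta/(16\sqrt T)\ge\Theta/(48\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
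The choice of $n$ gives $V/n\le\Theta/(96\sqrt n)$. So \eqref{eq:lower} yields $R^\star\ge B\Theta T/(192\,\xi\sqrt n)$.

For the upper bound, use Theorem~\ref{thm:main} in expectation with $K_0=2\ell\Lambda_H(L)$, so that $K_0\sqrt{D_T}\le2\Theta$. If $n=N$, part (c) gives regret at most $16B\Theta T/(\xi\sqrt n)$. Otherwise $n=\lceil(96V/\Theta)^2\rceil\ge2$, so $\Theta\sqrt n/136\le V\le\Theta\sqrt n/96$. Part (b), with $\pi^0=\pi^s$ and no control, then gives regret at most
\[
V+\frac{8B\Theta^2T}{\xi V}\le\frac{1089\,B\Theta T}{\xi\sqrt n},
\]
where we used $n\le T$ and $\xi\le B$. In both cases $\sqrt n\asymp\sqrt N+V/\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
The state is scalar, $s_0=0$, and the noise is uniform on $\{\pm1\}$. Policies are constant, with $a\in\{0,1\}$ and $\bar a\in\{\pm1\}$. Let $\varphi$ be the projection onto $[-1,1]$, and put
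\[
f_0=\bar a\,\varphi(s),\qquad f_1=\bar a\,|\varphi(s)|,\qquad r=a,\qquad b=3/2 .
\]
Set $u=1$ if $a=0$, and $u=(1+\varphi(s/2))/2$ if $a=1$. Action $0$ has margin $3/2$ in both systems. All states satisfy $|s_h|\le2$, so action $1$ has $J_u=3/2+\E s_2/4$. Under $f_0$ this equals $3/2$ for both values of $\bar a$, and so $v^*=3$. Under $f_1$ it equals $3/2+\bar a/4$.

The adversary draws an independent uniform sign for each episode. In both systems, $s_1=\omega_0$ and $s_2-\omega_1$ is a uniform sign independent of $(\omega_0,\omega_1)$. So the learner's observations have the same law in both. In particular, $Z=\sum_t\E q_t(0)$ is the same in both, and $\E_{f_0}R_T=3Z$.

Under $f_1$ with $\bar a=-1$, we have $b-J_{u,t}=1/4-7q_t(0)/4$. This sign occurs with probability $1/2$, independently of $q_t$. Hence $\E_{f_1}V_T\ge T/8-7Z/8$. Adding the two estimates proves the claim.
\end{proof}

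\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
The state is scalar, $s_0=0$, there is no noise, and the adversary has one action. Policies are constant, with $\mathcal A=\{0,1,\dots,2T\}$. Put $w=1/\sqrt{2T}$, so that $kw\le1/2$. Let $r=\one\{a\ne0\}$ and $b=3/2$. Let $u=1/2$ for $a=0$, and let $u$ be the projection of $1/2-kw/3+s$ onto $[0,1]$ otherwise. The systems are
\[
f_0=0,\qquad f_\nu=(k-2)s+w\one\{a=\nu\},\quad 1\le\nu\le2T .
\]
By \eqref{eq:lip} with $\ell=1$, their sensitivities are $\Lambda_2(0)=\sqrt2$ and $\Lambda_2(k-2)\le k$. Under $f_0$, action $0$ has utility exactly $b$, and every other action falls short by $kw$. Under $f_\nu$, action $\nu$ visits the states $0,w,(k-1)w$ and has utility exactly $b$, so $v^*=3$.

Until a nonzero state is seen, use mean $0$ and width $(k-2)|s|+w$. From then on the system is known, and we use the exact model. An episode with only zero states contributes at most $2w^2=1/T$ to the sum of squared widths. The first other episode contributes at most $k^2w^2\le1$. So we may take $\Gamma_T=2$.

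Let $Z$ be the number of episodes with $a_t\ne0$ under $f_0$. Then $\E_{f_0}V_T=kw\,\E Z$. Couple this run with a run on $f_\nu$, where $\nu$ is uniform and the learner uses the same randomness. Given the run on $f_0$, with probability at least $1/2$ it never plays $\nu$, and then the two runs agree. Hence the average of $\E_{f_\nu}R_T$ is at least $\frac32(T-\E Z)$. If $\E Z\ge T/2$, then $\E_{f_0}V_T\ge k\sqrt{T/8}$. Otherwise $\E_{f_\nu}R_T\ge3T/4$ for some $\nu$.
\end{proof}

\end{document}
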